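\documentclass[peerreview,a4paper,12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,dsfont}

\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}

\newcommand{\DMC}{\mathrm{DMC}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\EQ}[1]{\mathrm{DMC}^{(o)}_{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}
\sloppy

\title{A Short Proof of the Continuity of Channel Parameters and Operations on DMC Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nasser proved that the usual parameters and operations of discrete memoryless channels (DMC) with finite alphabets are continuous on spaces of equivalent channels, under the quotient, strong, noisiness/weak-$\ast$ and total variation topologies. We give a short proof of this result that uses sums of homogeneous functions over the columns of the channel matrix. Channel sums, products, interpolations and Ar{\i}kan-style transformations turn out to be Lipschitz in the noisiness and total variation metrics, and the other two topologies are handled by compactness. The proof also removes two restrictions: the Ar{\i}kan-style transformations may be based on any binary operation, and sums, products and interpolations are jointly continuous in the strong topology without fixing either output alphabet.
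\end{abstract}

\section{Introduction}

Let $W$ be a channel with finite input and output alphabets. Its capacity, and the error probability of any code under optimal decoding, are continuous functions of the transition probabilities. They are also unchanged when $W$ is replaced by an equivalent channel, that is, one that is degraded from $W$ and from which $W$ is degraded. One can therefore ask whether they are continuous functions of the equivalence class, when the size of the output alphabet is allowed to vary.

Nasser studied several topologies on the equivalence classes in \cite{NasserTop}. The main result of \cite{NasserCont} is that six channel parameters and five channel operations are continuous under them. For the quotient and strong topologies, the proof uses a theorem on products of quotient maps with locally compact spaces. For the noisiness/weak-$\ast$ and total variation topologies, it computes the Blackwell measure (the law of the posterior distribution) produced by each operation. It then establishes the continuity of products of measures and of push-forwards by random mappings, and the measurability and continuity of a random mapping that describes the ``plus'' transformation.

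A different description of the same classes is classical in the comparison of statistical experiments \cite{Blackwell,LeCam,Torgersen}. An experiment is tested against positively homogeneous functions of its likelihoods; this is Le Cam's conical measure. In that theory, Le Cam's deficiency distance metrizes the weak convergence of Blackwell measures and is subadditive under products. In coding theory, Kudekar, Richardson and Urbanke used test functions to bound the effect of density evolution on the Wasserstein distance between binary-input symmetric channels \cite[Lemma 13]{KRU}. Goela and Raginsky used them to describe the parameters and polar transforms of binary-input channels \cite{GoelaRaginsky}.

In this paper, we use homogeneous test functions to give a short proof of the result of \cite{NasserCont}. The simplification comes from never normalizing a column of the channel matrix into a posterior distribution. Products and Ar{\i}kan-style transformations then reduce to a linear substitution in the test function, and a single identity between finite sums treats them in both metrics. No product measures or random mappings are needed. The quotient case is a restriction of the metric case, and the strong case follows by an elementary argument that goes back to Milnor \cite{Milnor}. We assume no result of \cite{NasserCont} or \cite{NasserTop}, and no result on deficiencies. Our only inputs are the textbook facts listed in Section II and Blackwell's characterization of equivalence, which is already needed to define the spaces.

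The proof gives slightly more than \cite{NasserCont}. There, the binary operation behind the Ar{\i}kan-style transformations is assumed to be uniformity preserving in the two metric topologies, and one of the two channels in a sum, product or interpolation has a fixed output alphabet in the strong topology. We need neither assumption. Removing the second answers the question raised in the conclusion of \cite{NasserCont}.

Section II collects the preliminaries, and Section III describes the spaces of equivalent channels. Section IV defines the parameters and operations and states the theorem. It is proved for the two metric topologies in Section V, for the quotient topology in Section VI, and for the strong topology in Section VII.

\section{Preliminaries}

\subsection{Notations}

All alphabets are finite and nonempty, and $[n]=\{1,\ldots,n\}$. We write $\Delta_\X$ for the simplex of probability distributions on $\X$, and $\|\cdot\|_1$ for the sum of the entries of a nonnegative vector or matrix.

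A function $f:[0,\infty)^\X\to\mathbb{R}$ is \emph{homogeneous} if $f(tv)=tf(v)$ for all $t\geq0$ and all $v$. Every function on $\Delta_\X$ has a unique homogeneous extension, with which we identify it. The extension of a continuous function is continuous. We put $\|f\|_\infty=\sup_{v\in\Delta_\X}|f(v)|$.

\subsection{Topological facts}

Let $K$ be a compact metric space, and let $C^0(K)$ be the space of continuous real functions on $K$ with the supremum norm. We use four textbook facts (see, e.g., \cite{Dudley,Folland}):
\begin{itemize}
\item (Stone--Weierstrass) A linear subspace of $C^0(K)$ is dense if it contains the constants, separates points, and is closed under pointwise maxima of pairs.
\item (Arzel\`a--Ascoli) A bounded equicontinuous subset of $C^0(K)$ has a finite $\epsilon$-net for every $\epsilon>0$.
\item The weak-$\ast$ topology on the Borel probability measures on $K$ is metrizable.
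\item A continuous map from $K$ onto a Hausdorff space is a quotient map.
\end{itemize}

\subsection{Limit topology}

Suppose that a metric space is the union of compact sets $K_1\subset K_2\subset\cdots$. In the \emph{limit topology}, a set $O$ is open when $O\cap K_n$ is open in $K_n$ for every $n$. This topology is finer than the metric one. The next lemma is a known property of $k_\omega$-spaces \cite{Milnor,FranklinThomas}.

\begin{mylem}
\label{lemLimit}
For $i\in[r]$, let $T_i$ be a metric space that is the union of compact sets $K_{i,1}\subset K_{i,2}\subset\cdots$, and put $K_n=\prod_i K_{i,n}$. If $U\subset\prod_i T_i$ and $U\cap K_n$ is open in $K_n$ for every $n$, then $U$ is open in the product of the limit topologies.
\end{mylem}
\begin{proof}
The short argument is given in the Appendix.
\end{proof}

\section{The space of equivalent channels}

\subsection{Equivalence and test functions}

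Let $\DMC_{\X,\Y}$ be the compact set of channels from $\X$ to $\Y$, with its Euclidean topology. The \emph{columns} of a channel $W$ are the vectors $W(y|\cdot)\in[0,\infty)^\X$. A channel $W'$ is \emph{degraded} from $W$ if $W'(y'|x)=\sum_yV(y'|y)W(y|x)$ for some channel $V$, and \emph{equivalence} means degradation in both directions. By Blackwell's theorem \cite{Blackwell,Torgersen}, two channels with input alphabet $\X$ are equivalent exactly when they have the same \emph{Blackwell measure}
$$\MP_W=\frac{1}{|\X|}\sum_{y:\,W(y|\cdot)\neq0}\|W(y|\cdot)\|_1\;\delta_{W(y|\cdot)/\|W(y|\cdot)\|_1},$$
which is a probability measure on $\Delta_\X$. For a homogeneous function $f$, define
\begin{equation}
\label{eqPair}
\pair{f}{W}=\sum_{y\in\Y}f\big(W(y|\cdot)\big)=|\X|\int_{\Delta_\X}f\,d\MP_W.
\end{equation}
These numbers depend only on the class of $W$, and together they determine it. Moreover,
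\begin{equation}
\label{eqBound}
|\pair{f}{W}|\leq|\X|\cdot\|f\|_\infty.
\end{equation}
We abbreviate $\pair{f}{W}-\pair{f}{W'}$ to $\pair{f}{W-W'}$, even if the output alphabets differ.

Let $\EQ{\X,\ast}$ be the set of equivalence classes of channels with input alphabet $\X$, and let $\EQ{\X,\Y}$ be the subset of classes having a representative in $\DMC_{\X,\Y}$. Adding an unused output symbol does not change the class, so the sets $\EQ{\X,[n]}$ increase with $n$. Their union is $\EQ{\X,\ast}$. We use the same letter for a channel and its class.

\subsection{The topologies}

The following topologies are those of \cite{NasserCont,NasserTop}. The \emph{quotient topology} on $\EQ{\X,\Y}$ is defined by the projection from $\DMC_{\X,\Y}$. The \emph{strong topology} on $\EQ{\X,\ast}$ is the quotient topology defined by the projection from the disjoint union $\coprod_{n\geq 1}\DMC_{\X,[n]}$. The \emph{weak-$\ast$} and \emph{total variation} topologies are inherited from the Blackwell measures. For the latter we use the rescaled metric
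$$\tau(W,W')=|\X|\cdot\sup_{B\subset\Delta_\X}|\MP_W(B)-\MP_{W'}(B)|.$$

For a nonnegative matrix $q$ indexed by $[m]\times\X$, where $m\geq1$ is arbitrary, let
$$g_q(v)=\max_{u\in[m]}\sum_{x\in\X}q(u,x)v(x).$$
If $q$ is the distribution of a pair $(U,X)$ and $X$ is sent through $W$, then $\pair{g_q}{W}$ is the best probability of guessing $U$ from the output. The \emph{noisiness distance} is
$$d(W,W')=\sup_{m\geq 1,\;\|q\|_1=1}|\pair{g_q}{W-W'}|.$$
By scaling, every nonnegative $q$ satisfies
\begin{equation}
\label{eqScale}
|\pair{g_q}{W-W'}|\leq\|q\|_1\,d(W,W').
\end{equation}

The two distances have the same form. For $\rho\in\{d,\tau\}$,
\begin{equation}
\label{eqDual}
\rho(W,W')=\sup_{f\in\mathcal{F}_\rho}|\pair{f}{W-W'}|,
\end{equation}
where
$$\mathcal{F}_d=\{g_q:\|q\|_1\leq1\},\qquad\mathcal{F}_\tau=\{f:0\leq f\leq1\text{ on }\Delta_\X\}.$$
For $\tau$, the supremum is attained at the indicator of the points to which $\MP_W$ gives more mass than $\MP_{W'}$. Since $\mathcal{F}_d\subset\mathcal{F}_\tau$, we have $d\leq\tau$.

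\subsection{Comparison of the topologies}

The equivalence of (a) and (b) below, and Lemma \ref{lemNatural}, are results of \cite{NasserTop}, which we prove directly. Approximation by differences of maxima of linear forms is a standard device in the comparison of experiments \cite{Torgersen}, and (b)$\Rightarrow$(c) is the compact case of a theorem of Ranga Rao \cite{Rao}.

\begin{mylem}
\label{lemConv}
For $W,W_1,W_2,\ldots\in\EQ{\X,\ast}$, the following are equivalent:
\begin{itemize}
\item[(a)] $d(W_k,W)\to0$.
\item[(b)] $\pair{f}{W_k-W}\to0$ for every $f\in C^0(\Delta_\X)$.
\item[(c)] $\sup_{f\in\mathcal{F}}|\pair{f}{W_k-W}|\to0$ for every bounded equicontinuous $\mathcal{F}\subset C^0(\Delta_\X)$.
\end{itemize}
\end{mylem}
\begin{proof}
(a)$\Rightarrow$(b). Consider the functions $a-b$ on $\Delta_\X$, where $a$ and $b$ are maxima of finitely many linear forms. They form a linear space that contains the coordinates and their sum $1$. It is closed under maxima because
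$$\max\{a-b,\,a'-b'\}=\max\{a+b',\,a'+b\}-(b+b'),$$
so it is dense in $C^0(\Delta_\X)$. Adding a large multiple of $\sum_xv(x)$ to both $a$ and $b$ makes all coefficients nonnegative, so each of these functions has the form $g_q-g_{q'}$. It therefore satisfies (b) by \eqref{eqScale}. By \eqref{eqBound}, property (b) passes to uniform limits.

(b)$\Rightarrow$(c). Let $f_1,\ldots,f_r$ be an $\epsilon$-net of $\mathcal{F}$. By \eqref{eqBound}, the supremum is at most $\max_j|\pair{f_j}{W_k-W}|+2|\X|\epsilon$, and the first term tends to zero.

(c)$\Rightarrow$(a). The functions in $\mathcal{F}_d$ are bounded by $1$ and are $1$-Lipschitz for the maximum norm. Take $\mathcal{F}=\mathcal{F}_d$.
\end{proof}

Applied to a constant sequence, the lemma shows that $d(W,W')=0$ only for equivalent channels. Thus $d$ is a metric on $\EQ{\X,\ast}$, and by \eqref{eqPair} it induces the weak-$\ast$ topology.

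\begin{mylem}
\label{lemNatural}
The quotient topology on $\EQ{\X,\Y}$ is compact and is induced by $d$. The strong topology is the limit topology of $(\EQ{\X,\ast},d)$ for the compact sets $\EQ{\X,[n]}$.
\end{mylem}
\begin{proof}
If $f$ is continuous, the finite sum $\pair{f}{W}$ is continuous in $W\in\DMC_{\X,\Y}$. By Lemma \ref{lemConv}, the projection of $\DMC_{\X,\Y}$ onto $(\EQ{\X,\Y},d)$ is continuous. Its domain is compact and its range is Hausdorff, so it is a quotient map. This proves the first claim. A set $O$ is strongly open when its preimage in each $\DMC_{\X,[n]}$ is open. By the first claim, this says that $O\cap\EQ{\X,[n]}$ is open in $(\EQ{\X,[n]},d)$ for each $n$.
\end{proof}

\section{Channel parameters and operations}

\subsection{Channel parameters}

Let $\varphi(t)=t\log t$, with $\varphi(0)=0$. For $p\in\Delta_\X$ and $v\in[0,\infty)^\X$, put
\begin{align*}
i_p(v)&=\sum_xp(x)\varphi(v(x))-\varphi\Big(\sum_xp(x)v(x)\Big),\\
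e_p(v)&=\max_xp(x)v(x),\\
z(v)&=\frac{1}{|\X|(|\X|-1)}\sum_{x\neq x'}\sqrt{v(x)v(x')},
\end{align*}
with $z=0$ if $|\X|=1$. These functions are continuous in $(p,v)$ and homogeneous in $v$. For $i_p$, homogeneity follows from $\varphi(ts)=t\varphi(s)+s\varphi(t)$. The mutual information, the MAP error probability and the Bhattacharyya parameter are
\begin{equation}
\label{eqParam}
I(p,W)=\pair{i_p}{W},\qquad P_e(p,W)=1-\pair{e_p}{W},\qquad Z(W)=\pair{z}{W}.
\end{equation}
The first formula is just $H(Y)-H(Y|X)$. As $i_p(v)$ and $-e_p(v)$ are concave in $p$, so are $I$ and $P_e$. The capacity is $C(W)=\sup_pI(p,W)$.

The ML error probability of a nonempty code $\mathcal{C}\subset\X^n$ is
$$P_{e,\mathcal{C}}(W)=1-\frac{1}{|\mathcal{C}|}\sum_{y_1^n\in\Y^n}\max_{x_1^n\in\mathcal{C}}\prod_{j=1}^nW(y_j|x_j).$$
For $1\leq M\leq|\X|^n$, its minimum over the codes $\mathcal{C}\subset\X^n$ of size $M$ is denoted by $P_{e,n,M}(W)$.

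\subsection{Channel operations}

Let $W_1\in\DMC_{\X_1,\Y_1}$ and $W_2\in\DMC_{\X_2,\Y_2}$. Their \emph{sum}, from $\X_1\amalg\X_2$ to $\Y_1\amalg\Y_2$, is the block-diagonal channel $W_1\oplus W_2$ with blocks $W_1$ and $W_2$. Their \emph{product} is
$$(W_1\otimes W_2)(y_1,y_2|x_1,x_2)=W_1(y_1|x_1)W_2(y_2|x_2).$$
If $\X_1=\X_2=\X$ and $\alpha\in[0,1]$, the \emph{interpolation} $[\alpha W_1,(1-\alpha)W_2]$ is the channel from $\X$ to $\Y_1\amalg\Y_2$ whose columns are those of $\alpha W_1$ and those of $(1-\alpha)W_2$. Given a binary operation $\ast$ on $\X$, the \emph{Ar{\i}kan-style transformations} \cite{Arikan,NasserCont} of $W\in\DMC_{\X,\Y}$ are
\begin{align*}
W^-(y_1,y_2|u_1)&=\frac{1}{|\X|}\sum_{u_2\in\X}W(y_1|u_1\ast u_2)W(y_2|u_2),\\
W^+(y_1,y_2,u_1|u_2)&=\frac{1}{|\X|}W(y_1|u_1\ast u_2)W(y_2|u_2).
\end{align*}

\subsection{The continuity theorem}

The following statement contains the continuity results on equivalent channels in \cite{NasserCont} (Propositions 4--7, 9 and 11, and Corollary 4, in the arXiv numbering). Products of spaces carry the product topology.

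\begin{mythe}
\label{theMain}
The above parameters and operations are well defined on equivalence classes. Choose the strong, the noisiness/weak-$\ast$ or the total variation topology, and use it on $\EQ{\X,\ast}$ for every finite alphabet $\X$. Then:
\begin{itemize}
\item $I$ and $P_e$ are continuous on $\Delta_\X\times\EQ{\X,\ast}$, and concave in $p$.
\item $C$, $Z$, every $P_{e,\mathcal{C}}$ and every $P_{e,n,M}$ are continuous on $\EQ{\X,\ast}$.
\item The sum and the product are continuous from $\EQ{\X_1,\ast}\times\EQ{\X_2,\ast}$ to $\EQ{\X_1\amalg\X_2,\ast}$ and $\EQ{\X_1\times\X_2,\ast}$ respectively.
\item The interpolation is continuous from $\EQ{\X,\ast}\times\EQ{\X,\ast}\times[0,1]$ to $\EQ{\X,\ast}$.
\item For every binary operation on $\X$, the maps $W\mapsto W^-$ and $W\mapsto W^+$ are continuous from $\EQ{\X,\ast}$ to itself.
\end{itemize}
The same statements hold for fixed output alphabets and the quotient topologies, where the result of each operation has the output alphabet given in its definition.
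\end{mythe}

\section{Continuity in the noisiness/weak-$\ast$ and the total variation topologies}
\label{secMetric}

\subsection{Channel operations}

Let $A$ be a channel from $\X'$ to $\X\times\mathcal{S}$. Regard it as a precoder whose first output is sent through $W$ and whose second output is shown to the receiver. The resulting channel is
$$(A\triangleright W)(y,s|x')=\sum_{x\in\X}A(x,s|x')W(y|x).$$
The next lemma is the main step of the proof.

\begin{mylem}
\label{lemPrecode}
For all channels $W,W'$ with input alphabet $\X$,
$$d(A\triangleright W,A\triangleright W')\leq d(W,W')\qquad\text{and}\qquad\tau(A\triangleright W,A\triangleright W')\leq|\X'|\,\tau(W,W').$$
\end{mylem}
\begin{proof}
Let $A_s$ be the $\X'\times\X$ matrix with entries $A(x,s|x')$. Each row of $\sum_sA_s$ sums to $1$. The columns of $A\triangleright W$ are the vectors $A_sW(y|\cdot)$, so for every homogeneous $f$,
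$$\pair{f}{A\triangleright W}=\Big\langle\sum_{s\in\mathcal{S}}f\circ A_s,\;W\Big\rangle,$$
and likewise for $W'$.

If $f=g_q\in\mathcal{F}_d$, then $f\circ A_s=g_{qA_s}$ and $\sum_s\|qA_s\|_1=\|q\|_1\leq1$. Summing \eqref{eqScale} over $s$ gives the first inequality.

If $f\in\mathcal{F}_\tau$ and $v\in\Delta_\X$, then $0\leq\sum_sf(A_sv)\leq\sum_s\|A_sv\|_1\leq|\X'|$. Hence $|\X'|^{-1}\sum_sf\circ A_s\in\mathcal{F}_\tau$, and \eqref{eqDual} gives the second inequality.
\end{proof}

\begin{myprop}
\label{propOper}
For fixed input alphabets, the five operations are well defined on classes and Lipschitz, both for $d$ and for $\tau$. The interpolation is Lipschitz jointly in $(W_1,W_2,\alpha)$.
\end{myprop}
\begin{proof}
Let $\rho\in\{d,\tau\}$ and $\epsilon=\rho(W_1,W_1')+\rho(W_2,W_2')$. We prove the bounds for channels. They imply that the operations respect equivalence, since equivalence means $\rho=0$.

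\emph{Sum and interpolation.} Listing the columns gives
\begin{align}
\pair{f}{W_1\oplus W_2}&=\pair{f(\cdot,0)}{W_1}+\pair{f(0,\cdot)}{W_2},\nonumber\\
\pair{f}{[\alpha W_1,(1-\alpha)W_2]}&=\alpha\pair{f}{W_1}+(1-\alpha)\pair{f}{W_2}.\label{eqInterp}
\end{align}
If $f\in\mathcal{F}_\rho$, then its restrictions $f(\cdot,0)$ and $f(0,\cdot)$ belong to $\mathcal{F}_\rho$ for the smaller alphabets. In \eqref{eqInterp}, both $\pair{f}{W_1}$ and $\pair{f}{W_2}$ lie in $[0,|\X|]$. By \eqref{eqDual}, replacing $(W_1,W_2,\alpha)$ with $(W_1',W_2',\alpha')$ moves the sum by at most $\epsilon$, and the interpolation by at most $\epsilon+|\X|\,|\alpha-\alpha'|$.

\emph{Product.} We have $W_1\otimes W_2=A\triangleright W_1$, where
$$A(x,y_2|x_1,x_2)=\mathds{1}_{x=x_1}W_2(y_2|x_2)$$
does not depend on $W_1$. The same holds with the factors exchanged, up to the order of the two outputs. Replace one factor at a time and apply Lemma \ref{lemPrecode}. The product moves by at most $\epsilon$ if $\rho=d$, and by at most $|\X_1||\X_2|\,\epsilon$ if $\rho=\tau$.

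\emph{Ar{\i}kan-style transformations.} We have $W^\pm=A^\pm\triangleright(W\otimes W)$, where
$$A^-\big((x_1,x_2)\,\big|\,u_1\big)=\frac{\mathds{1}_{x_1=u_1\ast x_2}}{|\X|},\qquad A^+\big((x_1,x_2),u_1\,\big|\,u_2\big)=\frac{\mathds{1}_{x_1=u_1\ast u_2}\,\mathds{1}_{x_2=u_2}}{|\X|}.$$
Here $\mathcal{S}$ is a single point for $A^-$, and $\mathcal{S}=\X$ for $A^+$. Both are channels, whatever the operation $\ast$ is. Lemma \ref{lemPrecode} and the bound for products give $d(W^\pm,(W')^\pm)\leq2\,d(W,W')$ and $\tau(W^\pm,(W')^\pm)\leq2|\X|^3\,\tau(W,W')$.
\end{proof}

\subsection{Channel parameters}

\begin{myprop}
\label{propParam}
The six parameters are well defined on classes and continuous, both for $d$ and for $\tau$. For $I$ and $P_e$, the continuity is joint in $(p,W)$.
\end{myprop}
\begin{proof}
Since $d\leq\tau$, it is enough to treat $d$. By \eqref{eqParam}, the parameters $I$, $P_e$, $Z$ and $C$ depend only on the class. Let $d(W_k,W)\to0$ and $p_k\to p$.

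The function $(p,v)\mapsto i_p(v)$ is continuous on the compact set $\Delta_\X\times\Delta_\X$, so the family $\{i_p\}_{p\in\Delta_\X}$ is bounded and equicontinuous. By Lemma \ref{lemConv}(c), $I(\cdot,W_k)$ converges uniformly to the continuous function $I(\cdot,W)$. Therefore $I(p_k,W_k)\to I(p,W)$ and $C(W_k)\to C(W)$. The same argument with $e_p$ and $z$ treats $P_e$ and $Z$.

Finally, $P_{e,\mathcal{C}}(W)=P_e(\pi_{\mathcal{C}},W^{\otimes n})$, where $\pi_{\mathcal{C}}\in\Delta_{\X^n}$ is uniform on $\mathcal{C}$. So $P_{e,\mathcal{C}}$ is well defined and continuous by Proposition \ref{propOper}, and $P_{e,n,M}$ is a minimum of finitely many such functions.
\end{proof}

\section{Continuity on $\EQ{\X,\Y}$}

By Lemma \ref{lemNatural}, the quotient space $\EQ{\X,\Y}$ is a subspace of $(\EQ{\X,\ast},d)$. Restricting the domains and ranges of the maps in Propositions \ref{propOper} and \ref{propParam} proves Theorem \ref{theMain} for the quotient topologies.

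\section{Continuity in the strong topology}

\begin{myprop}
\label{propStrong}
All the maps in Theorem \ref{theMain} are continuous for the strong topology.
\end{myprop}
\begin{proof}
By Lemma \ref{lemNatural}, the strong topology is finer than that of $d$. The parameters are therefore continuous by Proposition \ref{propParam}.

Let $\Phi$ be one of the operations. Its domain is a finite product of channel spaces and possibly $[0,1]$. Let $K_n$ be the corresponding product of the sets $\EQ{\cdot,[n]}$ and possibly $[0,1]$. If the arguments of $\Phi$ have $n$ output symbols, the result has $N=2n$, $n^2$ or $n^2|\X|$ output symbols, according to the operation. By Proposition \ref{propOper}, $\Phi$ maps $K_n$ continuously into $(\EQ{\cdot,[N]},d)$.

If $O$ is strongly open, then $O\cap\EQ{\cdot,[N]}$ is open in this last space, so $\Phi^{-1}(O)\cap K_n$ is open in $K_n$. This holds for every $n$. By Lemmas \ref{lemLimit} and \ref{lemNatural}, $\Phi^{-1}(O)$ is open in the domain of $\Phi$.
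\end{proof}

This completes the proof of Theorem \ref{theMain}. The contractibility statements of \cite{NasserCont} follow with the homotopy used there.

\begin{mycor}
In the strong, noisiness/weak-$\ast$ and total variation topologies, $\EQ{\X,\ast}$ contracts to any given point $W_0$ by a homotopy that fixes $W_0$.
\end{mycor}
\begin{proof}
The map $H(W,\alpha)=[\alpha W_0,(1-\alpha)W]$ is continuous. By \eqref{eqInterp}, $H(W,0)=W$ and $H(W,1)=H(W_0,\alpha)=W_0$.
\end{proof}

\section{Conclusion}

Precoding acts linearly on the columns of a channel, and the test functions that define the noisiness and total variation metrics behave well under this action. This accounts for the continuity of products and Ar{\i}kan-style transformations, with Lipschitz constants that do not depend on the output alphabets. The parameters reduce to sums of continuous homogeneous functions over the columns. The quotient and strong topologies need no further calculation: it is enough that each operation is continuous for $d$ and sends channels with boundedly many outputs to channels with boundedly many outputs.

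\appendix[Proof of Lemma \ref{lemLimit}]

Give $\prod_iT_i$ the maximum metric. Fix $t\in U$, choose $n_0$ with $t\in K_{n_0}$, and put $B_{i,n_0}=\{t_i\}$.

Suppose that we have nonempty compact sets $B_{i,n}\subset K_{i,n}$ with $\prod_iB_{i,n}\subset U$. This product is compact and disjoint from the compact set $K_{n+1}\setminus U$. Hence there is $\epsilon_n>0$ such that every point of $K_{n+1}$ at distance at most $\epsilon_n$ from the product lies in $U$. The sets
$$B_{i,n+1}=\{a\in K_{i,n+1}:\operatorname{dist}(a,B_{i,n})\leq\epsilon_n\}\supset B_{i,n}$$
are then compact, and their product is again contained in $U$.

Let $V_i=\bigcup_{n\geq n_0}B_{i,n}$. These unions are increasing, so $t\in\prod_iV_i\subset U$. If $a\in V_i\cap K_{i,m}$, choose $n\geq\max\{m,n_0\}$ with $a\in B_{i,n}$. Every point of $K_{i,m}$ within $\epsilon_n$ of $a$ lies in $B_{i,n+1}\subset V_i$. Thus each $V_i$ is open in the limit topology, and $U$ is a neighborhood of $t$ in the product of these topologies.\hfill$\square$

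\begin{thebibliography}{99}

\bibitem{NasserTop}
R.~Nasser, ``Topological structures on DMC spaces,'' \emph{Entropy}, vol.~20, no.~5, art.~343, 2018. arXiv:1701.04467.

\bibitem{NasserCont}
R.~Nasser, ``Continuity of channel parameters and operations under various DMC topologies,'' \emph{Entropy}, vol.~20, no.~5, art.~330, 2018. Cited in the version arXiv:1701.04466.

\bibitem{Blackwell}
D.~Blackwell, ``Comparison of experiments,'' in \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951, pp.~93--102; and ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, pp.~265--272, 1953.

\bibitem{LeCam}
L.~Le~Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem{Torgersen}
E.~Torgersen, \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.

\bibitem{KRU}
S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' arXiv:1201.2999, 2012.

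\bibitem{GoelaRaginsky}
N.~Goela and M.~Raginsky, ``Channel polarization through the lens of Blackwell measures,'' arXiv:1809.05073, 2018.

\bibitem{Milnor}
J.~Milnor, ``Construction of universal bundles, I,'' \emph{Ann. of Math.}, vol.~63, pp.~272--284, 1956.

\bibitem{Dudley}
R.~M. Dudley, \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{Folland}
G.~B. Folland, \emph{Real Analysis: Modern Techniques and Their Applications}, 2nd~ed. Wiley, 1999.

\bibitem{FranklinThomas}
S.~P. Franklin and B.~V. Smith Thomas, ``A survey of $k_\omega$-spaces,'' \emph{Topology Proc.}, vol.~2, pp.~111--124, 1977.

\bibitem{Rao}
R.~Ranga Rao, ``Relations between weak and uniform convergence of measures with applications,'' \emph{Ann. Math. Statist.}, vol.~33, pp.~659--680, 1962.

\bibitem{Arikan}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

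\end{thebibliography}
\end{document}
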